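\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\core}{core}

\title{\textbf{A Computational Characterization of the Core\\ via Bipartite $b$-Matching Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
  In a bipartite $b$-matching game it is easy to find a core allocation but \NP-hard to find the nucleolus.
  We show that this hardness extends to a whole class of solution concepts, and that it characterizes the core.
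  Consider a closed-valued, individually rational solution concept which is consistent in the sense of Davis and Maschler
  and commutes with adding a common constant to all payoffs.
  Suppose that one of its allocations can be found in polynomial time
  in every weighted simple bipartite $b$-matching game with $b\leq 3$ on one side and $b\leq 2$ on the other.
  We prove that, unless $\Pc=\NP$, it equals the core on every cooperative game with rational values.
  On the same matching games, every single-valued core selection that is consistent, or that depends only on the core, is \NP-hard.
  So is finding a vertex of the core.
  The capacity bounds are optimal: if either is lowered, there is a consistent single-valued core selection computable in polynomial time.
\end{abstract}

\section{Introduction}

\paragraph{}
Suppose that some suppliers and retailers, each able to handle only a few contracts,
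sign the most profitable set of contracts and ask an arbitrator to divide the proceeds.
Linear programming gives her a division from which no group wants to walk away.
There are usually many such divisions, and she would like a principle for choosing among them.
K\"onemann, Toth, and Zhou \cite{ktz} proved that the best known principle, the nucleolus, is \NP-hard to apply.
We ask whether another principle would serve her better.

A \emph{cooperative game} $(N,\nu)$ consists of a finite non-empty set $N$ of players, named by positive integers,
and a function $\nu:2^N\to\R$ with $\nu(\varnothing)=0$.
It is \emph{rational} if all its values are, and we put $\|\nu\|:=\max_S|\nu(S)|$.
For $x\in\R^N$ we write $x(S):=\sum_{i\in S}x_i$, and $e(S,x):=x(S)-\nu(S)$ is the \emph{excess} of the coalition $S$.
The vector $x$ is \emph{efficient} if $e(N,x)=0$.
The \emph{core}, $\core(\nu)$, is the polytope of efficient vectors with no negative excess.
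When it is non-empty, it contains the \emph{nucleolus} \cite{schmeidler},
the point whose non-decreasingly sorted list of excesses is lexicographically largest.
For $K\in\R$, let $\nu+K$ be the game $S\mapsto\nu(S)+K|S|$,
and let $x+K$ be the vector with entries $x_i+K$.

In a \emph{simple $b$-matching game} the players are the vertices of a graph $G$
with positive integer capacities $b$ and non-negative rational edge weights $w$.
A $b$-matching is a set of edges with at most $b_u$ edges at each vertex $u$,
and $\nu(S)$ is the largest weight of a $b$-matching in $G[S]$.
Let $\G(\alpha,\beta)$ be the class of these games on bipartite graphs with sides $A$ and $B$,
where $b\leq\alpha$ on $A$ and $b\leq\beta$ on $B$.

The classical test of a principle of division is that it should survive renegotiation within a subgroup.
Given an efficient vector $y$ and $\varnothing\neq T\subseteq N$,
the \emph{reduced game} $(T,\nu_{T,y})$ of Davis and Maschler \cite{dm} has
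$\nu_{T,y}(\varnothing)=0$, $\nu_{T,y}(T)=y(T)$, and
\[
  \nu_{T,y}(S)=\max_{Q\subseteq N\setminus T}\bigl(\nu(S\cup Q)-y(Q)\bigr)
  \qquad\text{for }\varnothing\neq S\subsetneq T.
\]
Thus the members of $T$ divide their share anew, and may hire outsiders at their current payoffs.

A \emph{solution} $\sigma$ assigns to every game a possibly empty set $\sigma(\nu)$ of efficient vectors. It is
\begin{itemize}
  \item \emph{individually rational} if $y_i\geq\nu(\{i\})$ for all $y\in\sigma(\nu)$ and $i\in N$;
  \item \emph{consistent} if $y\in\sigma(\nu)$ implies $y|_T\in\sigma(\nu_{T,y})$ for all $\varnothing\neq T\subseteq N$;
  \item \emph{shift invariant} if $\sigma(\nu+K)=\sigma(\nu)+K$ for all $K\in\R$;
  \item \emph{tractable} on a class of $b$-matching games if a polynomial time algorithm,
    given $(G,b,w)$ in the class, returns some element of $\sigma(\nu)$.
\end{itemize}
The core has the first three properties and is tractable on all bipartite $b$-matching games.
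Many of its refinements also have the first three.
Examples are the nucleolus (taken to be empty when the core is), the intersection of the core with the pre-kernel,
and the leximin core allocation.
Our main result, proven in Section~\ref{sec:hardness}, says that the fourth property leaves only the core.

\begin{thm}\label{thm:main}
  Assume $\Pc\neq\NP$.
  Let $\sigma$ be an individually rational, consistent, shift invariant solution which is tractable on $\G(3,2)$.
  Then for every rational game $\nu$, the set $\sigma(\nu)$ lies in $\core(\nu)$ and contains every rational point of $\core(\nu)$.
  In particular, if the sets $\sigma(\nu)$ are closed, then $\sigma$ is the core on all rational games.
\end{thm}

Peleg \cite{peleg} characterized the core, on the games where it is non-empty,
by non-emptiness, individual rationality, consistency, and superadditivity.
Deng and Papadimitriou \cite{dp} proposed computational complexity as a further criterion for judging solutions.
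Theorem~\ref{thm:main} shows that this criterion can serve as an axiom:
for closed, shift invariant solutions on rational games it takes over the role of superadditivity.
Tractability is assumed on one class of matching games only, while the conclusion concerns all rational games.

We derive the theorem from a statement about algorithms that involves no axioms.

\begin{defn}[Realization]
  A game $(N^*,\nu^*)$ with non-empty core \emph{realizes} a game $(N,\nu)$ if $N\subseteq N^*$,
  every player of $N^*\setminus N$ has the same payoff in all core allocations,
  and $\nu^*_{N,y}=\nu$ for all $y\in\core(\nu^*)$.
\end{defn}

In a realization the additional players have nothing to bargain over, and the players of $N$ face exactly the game $\nu$.
Nevertheless, the choice of realization can drive any efficient algorithm to any rational point of the core.

\begin{thm}\label{thm:steering}
  Assume $\Pc\neq\NP$, and consider any polynomial time algorithm that returns a core allocation of every game in $\G(3,2)$.
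  Let $(N,\nu)$ be a rational game, $x$ a rational point of its core, and $K>10\|\nu\|$ a rational number.
  Then some game in $\G(3,2)$ realizes $\nu+K$ and makes the algorithm pay $x+K$ to the players of $N$.
\end{thm}

For single-valued rules, shift invariance is not needed, and four edge weights suffice.

\begin{cor}\label{cor:hard}
  The following tasks are \NP-hard on games in $\G(3,2)$ with weights in $\{3,4,6,7\}$.
  \begin{enumerate}[(i)]
    \item Computing $\sigma$, for any individually rational and consistent solution $\sigma$
      that is a single point on every game with non-empty core.
    \item Computing $f$, for any rule $f$ that selects a core allocation of each game in $\G(3,2)$
      and makes the same selection in any two games with the same players and the same core.
    \item Finding a vertex of the core; finding a point in its relative interior;
      finding a point in its intersection with the pre-kernel.
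  \end{enumerate}
  In (i) and (ii) this remains true if each payoff is only required up to an additive error of $\frac12$.
\end{cor}

Part (ii) covers, for instance, the leximin and leximax core allocations,
the core point of least norm, and the centroid of the core.

In Section~\ref{sec:positive} we show that neither capacity bound can be lowered.

\begin{thm}\label{thm:positive}
  There is an individually rational, consistent, shift invariant solution
  which is a single point on every game with non-empty core
  and is tractable on $\G(2,2)$ and on $\G(\infty,1)$.
\end{thm}

So if $\Pc\neq\NP$ and $\alpha\geq\beta$,
Theorem~\ref{thm:main} holds with $\G(\alpha,\beta)$ in place of $\G(3,2)$ exactly when $\alpha\geq3$ and $\beta\geq2$.

\subsection{Related Work}
\paragraph{}
Our starting point is \cite{ktz}, where recognizing the nucleolus is shown to be \NP-hard
for unweighted bipartite graphs with $b\equiv3$ and maximum degree $7$.
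That proof builds on the hardness of core membership due to Bir\'o, Kern, Paulusma, and Wojuteczky \cite{bkpw}.
Our games have weights, unequal capacities, and six vertices of large degree,
so our results do not contain that theorem in its exact form.
When $b\leq2$, one can separate over the core in polynomial time;
this was stated in \cite{bkpw}, and the proof was corrected by Sanit\`a and Verberk \cite{sv}.
Bateni et al.\ \cite{bateni} compute the nucleolus when one side has unit capacities.
The survey \cite{survey} covers the area.

Earlier hardness proofs that we know of address particular refinements of the core.
They include the nucleolus of spanning tree games \cite{fkk98}, flow games \cite{dfs}, and general succinct games \cite{greco},
and the nucleon of $b$-matching games with $b\leq3$ \cite{ac}.
The leximin and leximax core allocations are \NP-hard for flow and spanning tree games \cite{ggsv}
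and for non-simple $b$-matching games \cite{gtv}.
Gangam et al.\ \cite{ggsv} respond by selecting fairly among the allocations given by linear programming duality,
which in general form only part of the core \cite{vazirani}.
Corollary~\ref{cor:hard} shows that on $\G(3,2)$ some retreat of this kind is forced:
unless $\Pc=\NP$, an efficient selection can be neither consistent nor a function of the core.
Faigle, Kern, and Kuipers \cite{fkk01} find a pre-kernel point in the least core whenever minimum excesses can be computed.
By part (iii), their hypothesis cannot be weakened to computable coalition values together with a known core allocation, unless $\Pc=\NP$.

Embedding a game in a larger one, where the outcome is forced, is a standard way to use consistency.
It appears in Sobolev's characterization of the pre-nucleolus \cite{sobolev}.
Closest to our argument is Tadenuma \cite{tadenuma}, who works with a different reduced game
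and extends a given core point to a game whose core is a single point.
For the Davis--Maschler reduced game this is impossible when the given core has more than one point, by Lemma~\ref{lem:slice} below.
We use instead a larger game that is \NP-hard to \emph{distinguish} from one whose core is a single point.
Our realizations are also related in spirit to the representation of totally balanced games as flow games by Kalai and Zemel \cite{kz}.

Three ingredients of our gadget are borrowed.
Encoding Boolean constraints by allowed degrees comes from the general factor problem \cite{lovasz,cornuejols}.
The pads of Step~III adapt the $K_{3,3}$ gadget of \cite{bkpw,ktz}.
Protecting a computation by repetition goes back to von Neumann \cite{vn}.

\subsection{Reduced Games}
We need two standard facts (see \cite{peleg}), and include their short proofs.

\begin{lem}\label{lem:slice}
  Let $y\in\core(\nu)$ and $\varnothing\neq T\subseteq N$.
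  A vector $z\in\R^T$ lies in $\core(\nu_{T,y})$ if and only if $(z,y|_{N\setminus T})\in\core(\nu)$.
\end{lem}

\begin{proof}
  Both efficiency conditions say that $z(T)=y(T)$.
  Given this, the constraints of coalitions that contain $T$ or avoid $T$ hold for $(z,y|_{N\setminus T})$, because they hold for $y$.
  For $\varnothing\neq S\subsetneq T$, the constraints of the coalitions that meet $T$ in $S$
  together say that $z(S)\geq\nu_{T,y}(S)$.
\end{proof}

It follows that the core is consistent.
It also follows that a realization of $\nu$ has core $\core(\nu)\times\{h\}$, where $h$ lists the payoffs of the additional players.

\begin{lem}\label{lem:incore}
  An individually rational and consistent solution is contained in the core.
\end{lem}

\begin{proof}
  Let $y\in\sigma(\nu)$ and $\varnothing\neq S\subsetneq N$.
  Choose $i\in S$ and $j\notin S$, and let $T=\{i,j\}$.
  Then $y_i\geq\nu_{T,y}(\{i\})\geq\nu(S)-y(S\setminus\{i\})$.
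\end{proof}

\section{Hardness}\label{sec:hardness}
All of our negative results come from one construction.

\begin{thm}\label{thm:realization}
  Fix a rational game $(N,\nu)$ and a rational $x\in\core(\nu)$ such that
  \begin{equation}\label{eq:large}
    x_i>0\quad\text{and}\quad x_i\geq3\,e(S,x)\qquad\text{for all } i\in N,\ S\subseteq N.
  \end{equation}
  From a Boolean formula $\varphi$ we can build, in polynomial time, a game $\Gamma_\varphi\in\G(3,2)$ with the following properties.
  \begin{enumerate}[(i)]
    \item If $\varphi$ is unsatisfiable, then $\Gamma_\varphi$ realizes $\nu$.
    \item If $\varphi$ is satisfiable, then $\Gamma_\varphi$ realizes the additive game $S\mapsto x(S)$.
      In particular, every core allocation pays $x$ to $N$.
    \item With $P:=\min_i x_i/3$, every edge weight has one of the forms $x_i/3$, $P+x_i/3$, or $2P-e(S,x)$.
  \end{enumerate}
\end{thm}

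We apply this theorem in Section~\ref{sec:reduction} and prove it in Section~\ref{sec:realization}.

\subsection{The Reduction}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:steering}]
  Since $x$ is in the core, we have $x_i\geq-\|\nu\|$ and
  \[
    e(S,x)=\nu(N)-x(N\setminus S)-\nu(S)\leq\nu(N)-\nu(N\setminus S)-\nu(S)\leq3\|\nu\|.
  \]
  Shifting both the game and the allocation preserves excesses, and $x_i+K>9\|\nu\|$.
  Hence $\nu+K$ and $x+K$ satisfy \eqref{eq:large}.
  Let $\Gamma_\varphi$ be the games that Theorem~\ref{thm:realization} provides for this pair.

  If $\varphi$ is satisfiable, the algorithm must pay $x+K$ to $N$ in $\Gamma_\varphi$.
  If it did so for no unsatisfiable $\varphi$, we could decide satisfiability in polynomial time.
  So it does so for some unsatisfiable $\varphi$, and that game $\Gamma_\varphi$ realizes $\nu+K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
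  By Lemma~\ref{lem:incore}, $\sigma$ is contained in the core, so Theorem~\ref{thm:steering} applies to the algorithm for $\sigma$.
  Let $x$ be a rational point of $\core(\nu)$, and choose an integer $K>10\|\nu\|$.
  We obtain a realization $\nu^*$ of $\nu+K$ and some $y\in\sigma(\nu^*)$ with $y|_N=x+K$.
  Consistency gives $x+K\in\sigma(\nu^*_{N,y})=\sigma(\nu+K)$, and shift invariance gives $x\in\sigma(\nu)$.
  The last claim holds because the rational points of a rational polytope are dense in it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
  Let $\nu_0$ be the game on $\{1,2\}$ in which each singleton has value $9$ and the pair has value $21$.
  Its core is the segment from $(12,9)$ to $(9,12)$.
  Either endpoint satisfies \eqref{eq:large} with $P=3$ and leads to weights in $\{3,4,6,7\}$.

  \underline{(i)}
  Let $x$ be an endpoint whose first coordinate differs from that of $\sigma(\nu_0)$ by at least $\frac32$.
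  If $\varphi$ is satisfiable, then $\sigma$ pays $x$ to $\{1,2\}$ in $\Gamma_\varphi$, by Lemma~\ref{lem:incore}.
  Otherwise it pays $\sigma(\nu_0)$, by consistency.
  An estimate of the payoff of player $1$ within $\frac12$ distinguishes these cases.

  \underline{(ii)}
  Take $x=(12,9)$, and obtain $\Gamma'_\varphi$ from $\Gamma_\varphi$ by exchanging the names of players $1$ and $2$.
  If $\varphi$ is unsatisfiable, both games have the core $\core(\nu_0)\times\{h\}$ with the same $h$, so $f$ agrees on them.
  If $\varphi$ is satisfiable, $f$ pays player $1$ the amount $12$ in one game and $9$ in the other.
  Again, estimates within $\frac12$ distinguish the cases.

  \underline{(iii)}
  A vertex of a polytope is a vertex of every affine slice through it, and the same is true of relative interior points.
  So by Lemma~\ref{lem:slice} the vertex set and the relative interior of the core are consistent solutions.
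  The pre-kernel is consistent as well, and in a two-player game it divides the surplus equally \cite{peleg}.
  Take $x=(12,9)$, which is neither in the relative interior of $\core(\nu_0)$ nor in its pre-kernel.
  An answer to the second or third task for $\Gamma_\varphi$ then pays $x$ to $\{1,2\}$ if and only if $\varphi$ is satisfiable.
  For the first task, argue in the same way with singleton values $6$, pair value $18$, and the non-vertex $x=(9,9)$.
  Here the weights are $3$ and $6$.
\end{proof}

\subsection{Realizing a Game}\label{sec:realization}
A hardness proof for one rule needs to understand the gadget only near the allocation chosen by that rule.
We know nothing about the rule, and it may escape a blocking coalition by moving money among the gadget's players.
We therefore have to fix their payoffs on the entire core.

To this end we add six \emph{spare} players of capacity $1$ who are not needed in an optimal $b$-matching.
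They can stand in for almost any single player of the gadget, and this fixes that player's payoff.
They can also break the logic of the gadget, but only in six places at a time, so we make the logic tolerate six faults.
A player of $N$ has only three edges, which is too few for this.
We therefore attach it to the logic through a tree that only two spares can reach.

Fix $\nu$, $x$, and $\varphi$ as in Theorem~\ref{thm:realization}.
Write $e(S):=e(S,x)$ and $\mathcal S:=2^N\setminus\{\varnothing,N\}$.
By \eqref{eq:large}, we have $P>0$ and $0\leq e(S)\leq P$.

\subsubsection{Step I}
A \emph{network} is a loopless multigraph whose vertices, called \emph{nodes}, have capacities $b_u\in\{1,2,3\}$.
It may have \emph{dangling} edges, which have only one end.
A set $X$ of edges is \emph{closed} if every node $u$ meets either $0$ or $b_u$ of its edges.
A network with dangling edges $J$ \emph{computes} the family $\{X\cap J: X\text{ closed}\}$.

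A \emph{$k$-splitter} is a path on $k$ nodes with one dangling edge at each node, in which every capacity equals the degree.
Its only closed sets are the empty set and the set of all edges.

\begin{lem}\label{lem:circuit}
  Given a Boolean circuit with inputs $(\rho,\omega)\in\{0,1\}^J\times\{0,1\}^m$,
  we can build in polynomial time a network that computes
  \[
    \{\varnothing\}\cup\{\rho\subseteq J:\text{the circuit accepts $(\rho,\omega)$ for some $\omega$}\}.
  \]
  From an accepted input $(\rho,\omega)$ we can find a closed set $X$ with $X\cap J=\rho$ in polynomial time.
\end{lem}

\begin{proof}
  We may assume that all gates are NAND gates.
  We first write equations of the form $z_1+\dots+z_k=z_0$ in $0/1$ variables.
  There is one variable for each input and each gate, and a switch variable $s$.
  For each input $z$, add a variable $\bar z$ and the equation $z+\bar z=s$.
  For each gate $g$ with arguments $z,z'$, add four new variables and the equations
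  \[
    q_{00}+q_{01}+q_{10}+q_{11}=s,\qquad q_{10}+q_{11}=z,\qquad q_{01}+q_{11}=z',\qquad q_{00}+q_{01}+q_{10}=g.
  \]
  Finally, require the output gate to equal $s$.
  The only solution with $s=0$ is zero.
  The solutions with $s=1$ correspond to the accepting computations.

  Represent an equation $z_1+\dots+z_k=z_0$ by two nodes.
  One has capacity $1$ and an edge for each of $z_1,\dots,z_k$.
  The other has capacity $2$ and an edge for each of $z_0,\dots,z_k$.
  The conditions at these nodes are $z_1+\dots+z_k\leq1$ and $z_0+\dots+z_k\in\{0,2\}$,
  which together are equivalent to the equation.
  Represent each variable by a splitter that supplies all the edges for that variable,
  and leave one more edge dangling if the variable belongs to $J$.
  Closed sets then correspond to solutions of the equations.
\end{proof}

\subsubsection{Step II}
For each $i\in N$, create a tree with root $i$ and depth $4$ in which every node has capacity $3$.
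The root has three children, the nodes at depths $1,2,3$ have two children,
and each node at depth $4$ has two dangling edges, called \emph{leaf edges}.
The eight leaf edges below a node at depth $2$ form a \emph{limb}, so each tree has six limbs.
Let $L_S$ be the set of leaf edges of the trees rooted in $S$, and put $L:=L_N$.

Let $D$ be a set of six new elements, and let $J:=L\,\dot\cup\,\mathcal S\,\dot\cup\,D$.
Let $\mathcal R$ consist of the following subsets of $J$:
\begin{enumerate}[(R1)]
  \item every subset of a limb, and the complement in $L$ of every such subset;
  \item $L_S\cup\{S\}\cup D$ for every $S\in\mathcal S$;
  \item $L_S$ for every $S\in\mathcal S$, provided that $\varphi$ is satisfiable.
\end{enumerate}
Note that $\varnothing$ and $L$ are of type (R1).
The size of $J$ does not depend on $\varphi$.
So a circuit of size $O(|\varphi|)$ can accept $(\rho,\omega)$ exactly when $\rho$ is of type (R1) or (R2),
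or $\rho=L_S$ for some $S\in\mathcal S$ and $\omega$ satisfies $\varphi$.
Lemma~\ref{lem:circuit} turns it into a network that computes $\mathcal R$.
Take seven copies of this network, called \emph{checkers}.

For each $j\in J$, create an $8$-splitter.
Identify seven of its dangling edges with the edges labelled $j$ of the seven checkers.
The eighth is the \emph{outer edge} of $j$, and we attach it as follows.
\begin{itemize}
  \item If $j\in L$, identify it with the leaf edge $j$.
  \item If $j\in\mathcal S$, end it in a new node of capacity $1$.
  \item If $j\in D$, end it in a new node of capacity $2$, called a \emph{drain}.
\end{itemize}
The resulting network has no dangling edges.

\subsubsection{Step III}
Subdivide every edge of the network into two \emph{halves} by a \emph{midpoint} of capacity $2$.
This gives a simple bipartite graph $G_1$, with the nodes on side $A$ and the midpoints on side $B$.

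The \emph{tree vertices} are the nodes of the trees and the midpoints of edges between two such nodes.
Let $W$ be their set.
It induces a forest rooted at $N$, and the capacity of each tree vertex equals its degree in $G_1$.
The midpoints of leaf edges do not belong to $W$.
For $U\subseteq W$, let $E[U]$ be the set of edges induced by $U$,
and let $L(U)$ be the set of leaf edges whose end in the tree lies in $U$.

For $\rho\in\mathcal R$, choose in each checker a closed set whose dangling edges are $\rho$,
and add all edges of the splitters of the elements $j\in\rho$.
Let $Y(\rho)\subseteq E(G_1)$ consist of both halves of all these edges.
Every vertex $u\notin W$ meets $0$ or $b_u$ edges of $Y(\rho)$,
except that for $\rho$ of type (R2) each drain meets one.
The set $Y(L)$ can be found in polynomial time, since the circuit accepts $(L,\omega)$ for every $\omega$.
Put $M_1:=E[W]\cup Y(L)$.
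Each vertex of $G_1$ is either saturated or uncovered by $M_1$, and all tree vertices are saturated.

To each vertex $u$ left uncovered by $M_1$, attach a \emph{pad}.
It consists of a new vertex $u'$ of capacity $b_u$ on the same side as $u$,
and $b_u$ new vertices of capacity $2$ on the other side, each adjacent to $u$ and $u'$.
Let $M_0$ consist of $M_1$ and all pad edges.
It saturates every vertex created so far.
Those among them that are not in $W$ are called \emph{ordinary}.

Finally, add three \emph{spares} of capacity $1$ to each side.
Join each spare to all ordinary vertices on the opposite side.
Declare one spare on each side \emph{primary}, and join it also to all tree vertices on the opposite side.
Call the resulting graph $G^*=(N^*,E^*)$.
Table~\ref{tab:vertices} lists its vertices and assigns a \emph{price} $\pi_u$ to each.

\begin{table}[ht]
  \centering
  \begin{tabular}{|l|c|c|c|l|}
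    \hline
    Vertex $u$ & $b_u$ on side $A$ & $b_u$ on side $B$ & $\pi_u$ & Adjacent spares \\
    \hline\hline
    Root $i\in N$ & $3$ & & $x_i/3$ & the primary one \\
    Other tree vertex & $3$ & $2$ & $P$ & the primary one \\
    Ordinary vertex & $\leq3$ & $2$ & $P$ & all three \\
    Spare & $1$ & $1$ & $0$ & none \\
    \hline
  \end{tabular}
  \caption{The vertices of $G^*$. The last column refers to the spares on the opposite side.}
  \label{tab:vertices}
\end{table}

For each $S\in\mathcal S$, give one half of the outer edge of $S$ the \emph{toll} $c=e(S)$.
All other edges have toll $c=0$. Define
\[
  w(uv):=\pi_u+\pi_v-c(uv).
\]
Let $\Gamma_\varphi=(N^*,\nu^*)$ be the $b$-matching game on $G^*$.
The weights are positive and have the forms listed in Theorem~\ref{thm:realization}(iii).
The game belongs to $\G(3,2)$ and is built in polynomial time.

\subsubsection{Full $b$-Matchings}
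Put $y^*_u:=b_u\pi_u$, so that $y^*|_N=x$.
For every $Z\subseteq N^*$ and every $b$-matching $M$ in $G^*[Z]$,
\begin{equation}\label{eq:slack}
  y^*(Z)-w(M)=c(M)+\sum_{u\in Z}\pi_u\bigl(b_u-\deg_M(u)\bigr).
\end{equation}
The right side is non-negative, and it vanishes for $Z=N^*$ and $M=M_0$.
Hence $M_0$ is optimal and $y^*\in\core(\nu^*)$.

\begin{defn}[Full]
  A $b$-matching $M$ in $G^*$ is \emph{full} if $\deg_M(u)\in\{0,b_u\}$ for every vertex $u$.
  Its \emph{trace} is the set of players of $N$ that it covers.
\end{defn}

If $M$ is full with $c(M)=0$, and $Z$ is the set of vertices that it covers, then \eqref{eq:slack} gives $w(M)=y^*(Z)$.
Consequently
\begin{equation}\label{eq:tight}
  y(Z)\geq y^*(Z)\qquad\text{for all }y\in\core(\nu^*).
\end{equation}
These inequalities determine all payoffs outside $N$.

\begin{lem}\label{lem:pinning}
  Every $y\in\core(\nu^*)$ agrees with $y^*$ on $N^*\setminus N$.
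\end{lem}

\begin{proof}
  Let $\delta:=y-y^*$, so $\delta(N^*)=0$.

  \underline{Spares.}
  A spare $s$ is not covered by $M_0$, so $\nu^*(N^*\setminus\{s\})=\nu^*(N^*)$ and $y_s\leq0$.
  Also $y_s\geq\nu^*(\{s\})=0$. Thus $\delta_s=0$.

  \underline{Ordinary vertices.}
  Let $u$ be ordinary.
  Joining $u$ to $b_u$ spares gives a full $b$-matching without toll, so $\delta_u\geq0$ by \eqref{eq:tight}.
  Next, delete the edges at $u$ from $M_0$.
  This leaves at most three vertices one edge short.
  At most one of them is a tree vertex, because the only ordinary vertices with a neighbour in $W$
  are the midpoints of leaf edges, and these have exactly one.
  We can therefore join them to distinct spares, using the primary spare for the tree vertex.
  The result is full, has no toll, and covers every non-spare vertex except $u$.
  By \eqref{eq:tight} and $\delta(N^*)=0$ we get $\delta_u\leq0$.
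  Thus $\delta$ vanishes outside $W$, and $\delta(W)=0$.

  \underline{Tree vertices.}
  Call $U\subseteq W$ \emph{detachable} if $L(U)$ is contained in a limb,
  and the edges between $U$ and $W\setminus U$ are either a single edge or two edges whose ends in $U$ lie on different sides.
  We claim that $\delta(U)=0$ for such a set.

  Start from $E[U]\cup Y(L(U))$.
  For each edge between $U$ and $W\setminus U$, join its end in $U$ to the primary spare of the opposite side.
  No spare is used twice.
  We obtain a full $b$-matching without toll whose covered tree vertices are exactly $U$, so $\delta(U)\geq0$.
  The same construction works for $W\setminus U$.
  Indeed, $L\setminus L(U)$ is of type (R1), and if there are two connecting edges, their ends in $W\setminus U$ also lie on different sides.
  So $\delta(W\setminus U)\geq0$, and the claim follows.

  For $u\in W\setminus N$, let $W_u$ consist of $u$ and its descendants in the forest.
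  If $u$ lies strictly below a node of depth $1$, then $W_u$ is detachable, so $\delta(W_u)=0$.
  Otherwise $u$ is a node of depth $1$ or the midpoint above one.
  Pick a node of depth $2$ below $u$, and let $v$ be either this node or the midpoint above it,
  whichever lies on the same side as $u$.
  The set $U:=W_u\setminus W_v$ is joined to the rest of the forest by two edges.
  Their ends in $U$ are $u$ and the parent of $v$, which lie on different sides, and $L(U)$ is a limb.
  Hence $\delta(W_u)=\delta(U)+\delta(W_v)=0$ in this case too.
  Subtracting $\delta(W_v)$ from $\delta(W_u)$ for each child $v$ of $u$ gives $\delta_u=0$.
\end{proof}

\subsubsection{Correctness}
We now determine the least toll of a full $b$-matching with a given trace.

\begin{lem}\label{lem:complete}
  For every $S\in\mathcal S$ there is a full $b$-matching with trace $S$ and toll $e(S)$.
  If $\varphi$ is satisfiable, there is also one with trace $S$ and toll $0$.
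\end{lem}

\begin{proof}
  Let $U\subseteq W$ consist of the tree vertices of the trees rooted in $S$.
  The set $E[U]\cup Y(L_S\cup\{S\}\cup D)$ has trace $S$ and toll $e(S)$.
  It fails to be full only at the six drains, each of which is one edge short.
  Join three drains to the three spares on side $B$.
  At each of the other three, delete the edge at the drain and join the adjacent midpoint to its own spare on side $A$.
  The result is full.

  If $\varphi$ is satisfiable, then $L_S\in\mathcal R$, and $E[U]\cup Y(L_S)$ is full and has no toll.
\end{proof}

\begin{lem}\label{lem:sound}
  If $\varphi$ is unsatisfiable, then every full $b$-matching $M$ with trace $S\in\mathcal S$ has $c(M)\geq e(S)$.
\end{lem}

\begin{proof}
  Call a vertex \emph{patched} if $M$ joins it to a spare.
  At most six vertices are patched, and at most two of them are tree vertices.

  Divide the ordinary vertices into \emph{cells}.
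  The cell of a checker contains its nodes and the midpoints of its internal edges.
  The cell of $j\in J$ contains the nodes of its splitter and the midpoints of all edges at those nodes.
  If $j\notin L$, it also contains the node at the far end of the outer edge.
  Each pad belongs to the cell of the vertex to which it is attached.
  A cell is \emph{clean} if it has no patched vertex. At most six cells are not clean.

  \underline{Clean cells behave correctly.}
  Let $u$ be a vertex of $G_1$ in a clean cell, and suppose that it has a pad.
  Each new vertex of the pad has capacity equal to its number of pad edges, and these vertices induce a connected graph.
  So $M$ contains all edges of the pad or none, and in the first case they saturate $u$.
  Hence, with or without a pad, $u$ meets $0$ or $b_u$ edges of $M\cap E(G_1)$.

  One of the seven checkers has a clean cell.
  Let $\rho$ be the set of $j\in J$ such that $M$ contains the half of edge $j$ at this checker.
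  Then $M$ induces a closed set of the checker with dangling edges $\rho$, so $\rho\in\mathcal R$.
  If the cell of $j$ is clean, $M$ contains either all halves of the edges of its splitter or none.
  This gives the following.
  \begin{quote}
    $(*)$ If the cell of $j$ is clean, then $M$ contains both halves of the outer edge of $j$ when $j\in\rho$,
    and neither half when $j\notin\rho$.
  \end{quote}

  \underline{The set $\rho$ determines the trace.}
  Fix $i\in N$.
  Deleting $i$ splits its component of $G_1[W]$ into three \emph{branches}, each carrying two limbs.
  Tree vertices have no pads.
  So if a branch has no patched vertex, then $M$ contains all edges of $G_1$ incident with it, or none of them.

  We claim that some branch has no patched vertex and has its edges in $M$ exactly if $i\in S$.
  If $i$ is not patched, then $M$ contains all three edges from $i$ to the branches when $i\in S$, and none when $i\notin S$.
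  At most two branches have a patched vertex, and any other branch will do.
  If $i$ is patched, then $i\in S$.
  As $i$ is adjacent to only one spare, $M$ contains two of the three edges.
  At most one other tree vertex is patched, so one of these two branches will do.

  Each of the two limbs of this branch has eight leaf edges, so it contains one whose cell is clean.
  By $(*)$, both limbs meet $\rho$ if $i\in S$, and neither is contained in $\rho$ if $i\notin S$.
  Therefore:
  \begin{quote}
    If at least five limbs of the tree of $i$ are disjoint from $\rho$, then $i\notin S$.
    If at least five are contained in $\rho$, then $i\in S$.
  \end{quote}
  If $\rho$ were of type (R1), this would give $S=\varnothing$ or $S=N$.
  There are no sets of type (R3), since $\varphi$ is unsatisfiable.
  So $\rho=L_{S'}\cup\{S'\}\cup D$ for some $S'\in\mathcal S$, and the same statement gives $S'=S$.

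  \underline{The drains use up the spares.}
  Suppose that the cell of some $j\in D$ were clean.
  By $(*)$ its drain would meet exactly one edge of $M\cap E(G_1)$, although its capacity is $2$.
  This is impossible in a clean cell.
  Thus the six cells of $D$ are not clean, and every other cell is.
  Applying $(*)$ to $j=S$, we see that $M$ contains the edge with toll $e(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
  Part (iii) and the running time were noted in Step~III.
  The core of $\Gamma_\varphi$ contains $y^*$, and by Lemma~\ref{lem:pinning} the payoffs outside $N$ are constant on it.
  Let $y$ be any core allocation. Then $\nu^*_{N,y}(N)=y(N)=x(N)=\nu(N)$.
  For $S\in\mathcal S$,
  \[
    \nu^*_{N,y}(S)=\max_{Q\subseteq N^*\setminus N}\bigl(\nu^*(S\cup Q)-y^*(Q)\bigr)
    =x(S)-\min_{Q,M}\bigl(y^*(S\cup Q)-w(M)\bigr),
  \]
  where $M$ ranges over the $b$-matchings in $G^*[S\cup Q]$.
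  We evaluate the minimum with \eqref{eq:slack}.
  It is non-negative.
  It is also at most the toll of any full $b$-matching with trace $S$,
  since we may take for $Q$ the covered vertices outside $N$.

  If $\varphi$ is satisfiable, the minimum is $0$ by Lemma~\ref{lem:complete}.
  The reduced game is then $S\mapsto x(S)$, whose core is $\{x\}$. With Lemma~\ref{lem:slice}, this proves (ii).

  If $\varphi$ is unsatisfiable, the minimum is at most $e(S)$ by Lemma~\ref{lem:complete}.
  Consider any pair $Q,M$.
  If $M$ leaves a non-spare vertex of $S\cup Q$ unsaturated, the right side of \eqref{eq:slack} is at least $P\geq e(S)$.
  Otherwise $M$ is full with trace $S$, and the right side is at least $e(S)$ by Lemma~\ref{lem:sound}.
  So $\nu^*_{N,y}(S)=x(S)-e(S)=\nu(S)$, which proves (i).
\end{proof}

\section{Positive Results}\label{sec:positive}
We first recall why the core itself satisfies the hypotheses of Theorem~\ref{thm:main}.
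It is individually rational and shift invariant by definition, and consistent by Lemma~\ref{lem:slice}.

\begin{prop}[\cite{owen,sotomayor}]\label{prop:dual}
  The core is tractable on $\G(\infty,\infty)$.
\end{prop}

\begin{proof}
  Let $(p,z)\geq0$ minimize $\sum_ub_up_u+\sum_{uv}z_{uv}$ subject to $p_u+p_v+z_{uv}\geq w(uv)$ for all edges $uv$.
  Put $y_u:=b_up_u+\frac12\sum_{v:\,uv\in E}z_{uv}$.
  Weak duality on $G[S]$ gives $y(S)\geq\nu(S)$.
  Strong duality and the integrality of the bipartite $b$-matching polytope give $y(N)=\nu(N)$.
\end{proof}

In $\Gamma_\varphi$ the pair $(\pi,0)$ is an optimal dual solution whatever $\varphi$ is, and it yields the allocation $y^*$.
This is how linear programming finds a core point without learning anything about $\varphi$.

\subsection{Smaller Capacities}
Let $\lambda(\nu)$ consist of the lexicographically largest point of $\core(\nu)$, with the players ordered by name.
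If the core is empty, let $\lambda(\nu)$ be empty.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
  The solution $\lambda$ is individually rational and shift invariant.
  Let $y\in\lambda(\nu)$ and $\varnothing\neq T\subseteq N$.
  By Lemma~\ref{lem:slice}, $y|_T$ lies in $\core(\nu_{T,y})$,
  and a lexicographically larger point $z$ of that core would give the larger point $(z,y|_{N\setminus T})$ of $\core(\nu)$.
  So $\lambda$ is consistent.

  The core of a $b$-matching game is defined by inequalities of polynomial encoding length.
  Given a separation algorithm, the ellipsoid method finds its lexicographically largest point in polynomial time \cite{gls}.
  For $b\leq2$, separation over the core takes polynomial time by \cite[Theorem~1]{sv}.

  Now let $b\equiv1$ on $B$, the setting of \cite{bateni}.
  Given $y$, check that it is efficient and non-negative.
  For each $a\in A$, take the neighbours $u$ with the $b_a$ largest positive values of $w(au)-y_u$, or all of them if fewer are positive.
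  Check that $y_a$ is at least the sum of these values.
  A failed check gives a violated core constraint.
  If all checks pass, every star with centre $a\in A$ and at most $b_a$ edges is paid at least its weight.
  Every $b$-matching is a vertex-disjoint union of such stars, so $y$ is in the core.
\end{proof}

\subsection{Independence of the Axioms}
None of the four hypotheses on $\sigma$ in Theorem~\ref{thm:main} can be dropped.
Each of the following solutions is closed-valued, differs from the core on some rational game,
and satisfies the three hypotheses other than the one named.
\begin{itemize}
  \item Individual rationality: the set of all efficient vectors.
  \item Consistency: the set of all efficient, individually rational vectors.
  \item Shift invariance: the set of non-negative core allocations.
  \item Tractability on $\G(3,2)$: the solution $\lambda$.
\end{itemize}
The first three contain the core of every $b$-matching game, so they are tractable by Proposition~\ref{prop:dual}.

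\section{Conclusion}
The hardness of the nucleolus in bipartite $b$-matching games is one case of a general obstruction.
Unless $\Pc=\NP$, a closed-valued, individually rational, consistent, shift invariant solution
that is tractable at capacities $(3,2)$ cannot exclude any core allocation of any rational game.
At smaller capacities there is a tractable consistent choice of a single point.
The negative results also hold for every class of games that contains $\G(3,2)$ under a polynomial time change of encoding,
such as Owen's linear production games \cite{owen}.

Our proof needs spares whose capacity is smaller than that of the other players, and it needs more than one edge weight.
We do not know whether Theorem~\ref{thm:main} remains true when tractability is required only for $b\equiv3$,
only for unit weights, or only for bounded degree, which are the restrictions of \cite{ktz}.
The same question can be asked for non-simple games.
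There a vertex may spend several units of capacity on one edge, and our splitters no longer work.

\section{References}
\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
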